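# A two-step proof of De Moor's theorem on structured total least squares

Claude

*Autonomous unpublished manuscript*

**Abstract—** De Moor's theorem obtains the nearest rank deficient matrix with a given affine structure from the smallest triplet of a nonlinear generalized singular value decomposition. We prove it in two short steps. The point is to minimize the distance instead of its square, and to leave the null vector unnormalized. The Lagrange conditions are then De Moor's equations, normalization included. We assume that the constraint has a Jacobian of full row rank at some minimizer, which is always true for Hankel matrices. The original statement has no such hypothesis, and a $3\times3$ example shows that one is needed. For data matrices of full rank, we show that the theorem holds exactly when the multipliers that its original proof takes for granted exist, and that a limiting form holds for every feasible problem.

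**Keywords—** Structured total least squares, Riemannian singular value decomposition, Lagrange multipliers, Hankel matrix.

## I. Introduction

The Structured Total Least Squares (STLS) problem asks for the smallest change of parameters that makes a structured matrix lose rank. Let
$$B(b)=B_0+b_1B_1+\dots+b_mB_m\in\mathbb{R}^{p\times q},\qquad p\ge q,$$
with fixed matrices $B_i$. Given data $a\in\mathbb{R}^m$, one seeks the vector $b$ nearest to $a$ for which $B(b)$ is rank deficient. For Hankel matrices this is the noisy realization problem.

De Moor [1, Theorem 1] (see also [2]) described the solution by a nonlinear generalized SVD, which he later called the Riemannian SVD [3]. The proof in [1] has seven steps. It writes down the Lagrange conditions for the squared distance, eliminates $b$, and identifies two weighting matrices entry by entry. It then passes to an auxiliary system with unit vectors, evaluates the objective there, and rescales in both directions between that system and the final one.

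Other routes lead to closely related optimality conditions:

- Variable projection [4] solves for $b$ in terms of the null vector and differentiates the resulting cost. This requires a weighting matrix to be invertible.
- Gnazzo, Guglielmi, Poloni and Sicilia [5], building on [6], treat square matrices by taking a limit of ordinary singular vectors. They assume a simple smallest singular value and a nondegeneracy bound along the way.
- Noferini and Poloni [7] study optimal structured perturbations through the theory of normal cones.

The proof below needs no matrix inverse, no perturbation theory for singular values and no normal cones. Its only tool is the textbook multiplier rule, as in [1]. Reading the equations as conditions on a left and a right null vector is also known; see [1, eq. (4)] and [5, eq. (18)]. What we change is the problem to which the rule is applied. The gradient of the *unsquared* distance is a unit vector, and this fact is precisely De Moor's normalization. The multiplier is therefore the left singular vector itself, and the distance is the singular value. The auxiliary system and all passages to and from it (Steps 3–7 of [1]) are no longer needed, nor is a multiplier for the norm constraint.

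Section II contains the theorem, its complete proof and its exact scope. The remaining sections concern the hypothesis. Section III verifies it for Hankel matrices, Section IV shows that it cannot be omitted, and Section V gives a limiting form that holds without it. All data are real and all norms are Euclidean.

## II. Structured total least squares

The STLS problem is
$$\min_{b\in\mathbb{R}^m,\ y\in\mathbb{R}^q}\ \|a-b\|^2\quad\text{subject to}\quad B(b)y=0,\quad y^ty=1. \tag{1}$$
By compactness, it has a solution whenever it has a feasible pair. Put $A=B(a)$ and
$$D_v=\sum_{i=1}^m(B_iv)(B_iv)^t,\qquad D_u=\sum_{i=1}^m(B_i^tu)(B_i^tu)^t .$$
These are the weighting matrices of [1]. As sums of outer products they are symmetric and nonnegative definite, and their entries are quadratic in $v\in\mathbb{R}^q$ and $u\in\mathbb{R}^p$ respectively.

A *triplet* is a solution $(u,\tau,v)$ of
$$\begin{aligned}Av&=D_vu\,\tau, &\qquad u^tD_vu&=1,\\ A^tu&=D_uv\,\tau, & v^tD_uv&=1.\end{aligned}\tag{2}$$
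Since $u$ and $\tau$ may change sign together, we always take $\tau\ge0$.

We call a feasible pair $(b,y)$ *regular* if the Jacobian of the map $(b,y)\mapsto B(b)y$,
$$J(b,y)=\begin{pmatrix}B_1y&\cdots&B_my&B(b)\end{pmatrix},$$
has rank $p$.

**Theorem 1 (STLS and the smallest triplet).** *Suppose that (1) has a regular solution. Then there is a triplet with smallest $\tau$, and the minimum in (1) is $\tau^2$. Every such triplet gives a solution of (1) through*
$$y=v/\|v\|,\qquad b_i=a_i-u^tB_iv\,\tau,\quad i=1,\dots,m, \tag{3}$$
*and every regular solution is obtained in this way.*

A comment on the hypothesis comes first. Regularity is the usual premise of the multiplier rule, which [1] applies without stating one. It allows $D_y$ to be singular and $B(b)$ to lose rank by more than one. A reader who grants the multipliers, as [1] does, can do without it (Property 1 below). The rule reads as follows [8, Prop. 3.1.1].

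*Let $x$ be a local minimizer of $\varphi$ subject to $h=0$, where $h$ takes values in $\mathbb{R}^p$. If $\varphi$ and $h$ are continuously differentiable near $x$ and $h'(x)$ has rank $p$, then the gradient of $\varphi+u^th$ vanishes at $x$ for some $u\in\mathbb{R}^p$.*

**Proof of Theorem 1:** Let $f=f(u,v)\in\mathbb{R}^m$ have components $f_i=u^tB_iv$.

**Step 1: A triplet gives a feasible pair of cost $\tau^2$.** By definition,
$$D_vu=\sum_i f_iB_iv,\qquad D_uv=\sum_i f_iB_i^tu,\qquad u^tD_vu=v^tD_uv=\|f\|^2 .$$
So, with $b=a-\tau f$ as in (3), equations (2) say exactly that
$$B(b)v=0,\qquad B(b)^tu=0,\qquad \|f\|=1. \tag{4}$$
In particular $v\neq0$, the pair (3) is feasible, and $\|a-b\|=\tau$.

**Step 2: A regular solution comes from a triplet.** Let $(b,y)$ be a regular solution and put $\tau=\|a-b\|$. Suppose first that $\tau>0$. Because null vectors can be scaled, $(b,y)$ minimizes $\|a-c\|$ subject to $B(c)w=0$ on the open set of pairs $(c,w)$ with $w\ne0$. The multiplier rule, applied to $\|a-c\|+u^tB(c)w$, gives a vector $u$ with
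$$f(u,y)=\frac{a-b}{\|a-b\|},\qquad B(b)^tu=0. \tag{5}$$
Thus $b=a-\tau f$, and (4) holds with $v=y$.

If $\tau=0$, then $A=B(b)$ has rank less than $p$, so $A^tu=0$ for some $u\neq0$. By regularity, $u^tJ(b,y)=(f(u,y)^t,\ 0)$ is nonzero. Scaling $u$ to make $\|f\|=1$ gives (4) again.

By Step 1, no triplet has $\tau^2$ below the minimum in (1), and a triplet that attains the minimum gives a solution. By Step 2, some triplet attains it. □

Two properties describe the scope of the result.

**Property 1: The exact condition.** *If $A$ has rank $q$, then a smallest triplet exists and solves (1) through (3) if and only if (1) has Lagrange multipliers at some solution $(b,y)$.*

Here multipliers are, as in [1, eq. (4)], a vector $l$ and a scalar $\lambda$ with
$$a-b=f(l,y),\qquad B(b)^tl=\lambda y .$$
Suppose they exist. Then $\lambda=l^tB(b)y=0$, so $u=l/\|a-b\|$ satisfies (5), and the proof above goes through unchanged. Conversely, if a triplet gives a solution, then (4) shows that $l=\tau\|v\|u$ and $\lambda=0$ are multipliers there.

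The proof in [1] assumes multipliers and divides by $\|l\|$. Our argument therefore covers every instance with full rank data in which the theorem is true. When $A$ is rank deficient, problem (1) is solved trivially by $b=a$.

**Property 2: Regularity is generic.** *Fix $B_1,\dots,B_m$. For almost every $B_0$, all feasible pairs are regular.*

We use the parametric transversality theorem [9, Ch. 2, §3]: if $0$ is a regular value of a smooth map $F(x,s)$, it is a regular value of $F(\cdot,s)$ for almost every $s$. Take $F=B(b)y$, with $s=B_0$ and $x=(b,y)$, $y\ne0$. The derivative with respect to $B_0$ is $E\mapsto Ey$, which is onto, so the theorem applies.

## III. Hankel matrices

Let $B(b)$ be the $p\times q$ Hankel matrix with entries $b_{i+j-1}$, so that $m=p+q-1$. Then $f(u,y)$ is the convolution $u\star y$, the coefficient vector of a product of two polynomials. It is nonzero when $u$ and $y$ are nonzero. Since $f(u,y)^t$ is the first block of $u^tJ(b,y)$, every feasible pair is regular. Moreover $b=0$ is feasible. Hence, for the noisy realization problem, Theorem 1 holds for all data and describes all solutions:
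$$b=a-\tau\,(u\star v).$$

Positive weights $w_i$ in the objective are absorbed by replacing $a_i$, $b_i$ and $B_i$ with $\sqrt{w_i}\,a_i$, $\sqrt{w_i}\,b_i$ and $B_i/\sqrt{w_i}$. This only scales columns of $J$, so regularity is preserved.

## IV. A counterexample without regularity

Take $m=1$, $a=1$ and
$$B(b)=\begin{pmatrix}b&1&0\\0&b&0\\0&0&b-3\end{pmatrix},$$
so that $f(u,v)=u^tv$. The matrix is singular only for $b=0$ and $b=3$. The solution of (1) is $b=0$, with cost $1$.

The right null vectors of $B(0)$ are the multiples of $e_1$, and its left null vectors are the multiples of $e_2$. They give $f=0$, so by (4) no triplet produces $b=0$. Every triplet therefore has $b=3$ and $\tau=2$, and $(-e_3,2,e_3)$ is one.

Thus a smallest triplet exists, but it returns a point of cost $4$. Read with no hypothesis at all, the statement in [1] is false.

## V. A limiting form without regularity

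Even in this example, the optimum is recovered if (2) need only be solved to arbitrary accuracy. The argument is McShane's penalty method [10] (see also [8]), and the conclusion is a sequential optimality condition in the sense of [11]. A quadratic penalty is also used in [12] to cope with singular $D_v$.

Call $(u^{[k]},\tau^{[k]},v^{[k]})$, with $\tau^{[k]}\ge0$, an *approximating sequence* if:

- the two normalizations in (2) hold exactly;
- the residuals of the other two equations tend to zero;
- $\tau^{[k]}$ converges, and $v^{[k]}$ converges to a unit vector.

Write $b^{[k]}=a-\tau^{[k]}f(u^{[k]},v^{[k]})$. By Step 1, the residuals are $B(b^{[k]})v^{[k]}$ and $B(b^{[k]})^tu^{[k]}$.

**Theorem 2 (Limiting form).** *Let (1) be feasible, with minimum $\tau^2$ and $\tau>0$. Then $\tau$ is the smallest limit of $\tau^{[k]}$ over all approximating sequences. Every solution of (1) is the limit of $(b^{[k]},v^{[k]})$ for some approximating sequence.*

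**Proof of Theorem 2:** For any approximating sequence, $(b^{[k]},v^{[k]})$ is bounded. Its limit points are feasible and have cost $(\lim\tau^{[k]})^2$. Hence $\lim\tau^{[k]}\ge\tau$.

Conversely, let $(b,y)$ be a solution. Choose $(b^{[k]},v^{[k]})$ to minimize
$$\|a-c\|+\tfrac12\|w-y\|^2+\tfrac k2\|B(c)w\|^2$$
over $c\in\mathbb{R}^m$ and $\|w-y\|\le\frac12$. The minimum is at most $\tau$, the value at $(b,y)$. So the sequence is bounded, and each limit point $(c,w)$ satisfies
$$w\ne0,\qquad B(c)w=0,\qquad \|a-c\|+\tfrac12\|w-y\|^2\le\tau .$$
The first two relations give $\|a-c\|\ge\tau$, so $w=y$ and $\|a-c\|=\tau$. The affine set $\{c:B(c)y=0\}$ has only one point nearest to $a$, so $c=b$. Therefore $(b^{[k]},v^{[k]})\to(b,y)$.

For large $k$ the minimizer is interior and $b^{[k]}\ne a$, so the gradient vanishes there. With $u^{[k]}=kB(b^{[k]})v^{[k]}$ and $\tau^{[k]}=\|a-b^{[k]}\|$, this reads
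$$f(u^{[k]},v^{[k]})=\frac{a-b^{[k]}}{\tau^{[k]}},\qquad B(b^{[k]})^tu^{[k]}=y-v^{[k]}. \tag{6}$$
Hence $(u^{[k]},\tau^{[k]},v^{[k]})$ is an approximating sequence, and $\tau^{[k]}\to\tau$. □

**Remark:** Equations (6) have the form $J(b^{[k]},v^{[k]})^tu^{[k]}=g^{[k]}$, with $g^{[k]}$ convergent. If $J(b,y)$ has rank $p$, then $u^{[k]}$ converges, and its limit satisfies (5). So even the multiplier rule, the one result quoted in the proof of Theorem 1, can be dispensed with.

## VI. Conclusions

De Moor's equations say that $u$ and $v$ are left and right null vectors of $B(a-\tau f)$, where $f=f(u,v)$ is a unit vector. These are the Lagrange conditions for the unsquared distance, which proves the theorem whenever a regular solution exists, and in particular for all Hankel data. For full rank data, the theorem holds precisely when multipliers exist at some solution, and its limiting form holds whenever the problem is feasible.
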